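# A Short Stability Proof for Network Realization Functions Built from Coprime Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sabău, Sperilă, Oară and Jadbabaie showed that a distributed controller, given by a proper Network Realization Function pair built from a doubly coprime factorization of the plant, can be realized one row at a time. If the realizations of the plant and of the rows are stabilizable and detectable, then the closed loop is asymptotically stable. We prove this theorem in three short steps, using only the Bézout identity and the definitions of stabilizability and detectability. No pole multiplicities, transmission zeros or auxiliary lemmas are needed. The same argument covers rows and block-rows, in continuous and in discrete time.

**Index Terms.** Distributed control, coprime factorizations, state-space implementations, internal stability.

## I. Introduction

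### A. Scope of Work

Dividing a stabilizing controller among several processors can destroy stability. An unstable pole shared by two sub-controllers is realized twice, and one of the copies may be out of reach of the feedback. This obstacle to structured realization is discussed in Section 4.1 of [5]. The Network Realization Function (NRF) framework of Sabău, Sperilă, Oară and Jadbabaie [1] overcomes it by deriving the sub-controllers from coprime factors. The main result of that paper, Theorem III.6, asserts that these sub-controllers can be given arbitrary stabilizable and detectable realizations, independently of one another.

The proof in [1] first reassembles the sub-controllers into one system and shows that this system is stabilizable and detectable. This requires: *(a)* a lemma on the unstable poles of a cascade, *(b)* an analysis of the transmission zeros of the coprime factors, and *(c)* a count of unstable poles with multiplicities. The loop is then rewritten around an augmented plant, so that the two-block stability criteria of [6] apply.

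Later work builds on this result. Remark III.1 of [2] carries its guarantees over to descriptor plants, and [3] develops counterparts for a related representation. Closest to our viewpoint is Theorem 4.1 of [4], which expresses the response of an NRF loop to its initial conditions, for discrete-time plants with measured state and for particular minimal row realizations.

### B. Problem Statement and Contributions

We seek a direct proof that the control law

$$u=\mathbf\Phi u+\mathbf\Gamma z$$

stabilizes the states of the plant and of all sub-controllers. Here $(\mathbf\Phi,\mathbf\Gamma)$ is a proper pair obtained from a doubly coprime factorization, and each subsystem has a stabilizable and detectable realization. This note offers:

1. a proof of Theorem III.6 of [1] at full strength, which never reassembles the controller and so needs neither *(a)*–*(c)* nor the augmented plant;
2. the block-row version (Remark III.8 of [1]) from the same lines, without assuming a strictly proper plant;
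3. input-output stability (Theorem III.4(a) of [1]) and boundedness under disturbances (Corollary III.9 of [1]) as immediate consequences.

The theorem is due to [1], and our tools are classical. State feedback and output injection are the standard link between realizations and stable factorizations [8], and between external and internal stability [9]. Interconnections were studied through factorizations of their individual subsystems in [10]. The Bézout identity [7] is used as in the proof of Theorem III.4 of [1]. Our contribution is the observation that applying these tools to each sub-controller separately makes the pole count unnecessary.

We know of no simpler proof of the full statement. Our comparison is with the proof in [1]; our account of [3] and [4] rests on their main texts and not on the proofs in their appendices.

### C. Paper Structure

Section II fixes the definitions and Section III states the results. Section IV shows on an example why the origin of the NRF pair matters, and Section V concludes. The proofs are in the Appendix.

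## II. General Setup and Preliminaries

### A. Notation

The symbol $\sigma$ denotes differentiation in continuous time and the forward shift in discrete time. Correspondingly, $\mathbb S$ is the open left half-plane or the open unit disk. A Transfer Function Matrix (TFM) is a matrix of real-rational functions of $\lambda$. A TFM, and in particular a rational vector, is *stable* if it is proper and all poles of its entries lie in $\mathbb S$. Sums and products of stable TFMs are stable.

### B. Realizations

The system $\sigma x=Ax+Ba$, $b=Cx+Da$ *realizes* the TFM $D+C(\lambda I-A)^{-1}B$. It is *stabilizable* if $A+BF$ has all its eigenvalues in $\mathbb S$ for some real $F$. It is *detectable* if the same holds for $A+LC$, for some real $L$. For such $F$ and $L$, the TFMs $(\lambda I-A-BF)^{-1}$ and $(\lambda I-A-LC)^{-1}$ are stable.

### C. Coprime Factorizations

Let the plant $\mathbf G$ be a proper $p\times m$ TFM.

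**Definition II.1** (see [7]). A *doubly coprime factorization* (DCF) of $\mathbf G$ consists of eight stable TFMs satisfying $\mathbf G=\widetilde{\mathbf M}^{-1}\widetilde{\mathbf N}=\mathbf N\mathbf M^{-1}$ and the Bézout identity

$$
\begin{bmatrix}\mathbf Y&\mathbf X\\-\widetilde{\mathbf N}&\widetilde{\mathbf M}\end{bmatrix}
\begin{bmatrix}\mathbf M&-\widetilde{\mathbf X}\\ \mathbf N&\widetilde{\mathbf Y}\end{bmatrix}=I_{m+p}.\tag{1}
$$

For any stable Youla parameter $\mathbf Q$, identity (1) persists when $\mathbf X,\mathbf Y,\widetilde{\mathbf X},\widetilde{\mathbf Y}$ are replaced by

$$\mathbf X+\mathbf Q\widetilde{\mathbf M},\qquad \mathbf Y-\mathbf Q\widetilde{\mathbf N},\qquad \widetilde{\mathbf X}+\mathbf M\mathbf Q,\qquad \widetilde{\mathbf Y}-\mathbf N\mathbf Q.$$

Since our DCF is arbitrary, we absorb $\mathbf Q$ into it. Thus $\mathbf X$ and $\mathbf Y$ stand for the factors written $\mathbf X_{\mathbf Q}$ and $\mathbf Y_{\mathbf Q}$ in [1].

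### D. Network Realization Functions

Let $\mathbf\Delta$ be the diagonal TFM with the same diagonal as $\mathbf Y$. It is stable.

**Assumption II.2.** The TFM $\mathbf\Delta$ has a proper inverse.

**Definition II.3** (see [1]). The *NRF pair* associated with the DCF is

$$\mathbf\Phi:=I_m-\mathbf\Delta^{-1}\mathbf Y,\qquad \mathbf\Gamma:=\mathbf\Delta^{-1}\mathbf X.\tag{2}$$

Both TFMs are proper, and either may be unstable. The feedback loop is

$$y=\mathbf Gv+\zeta,\qquad v=u+w,\qquad z=r-y,\qquad u=\mathbf\Phi(u+\delta_u)+\mathbf\Gamma z,\tag{3}$$

with reference $r$ and disturbances $w,\zeta,\delta_u$. When $\mathbf Y$ is invertible, the last equation implements the controller $\mathbf K=\mathbf Y^{-1}\mathbf X$.

**Remark II.4.** In [1], the plant is strictly proper and the DCF is scaled so that $\mathbf Y(\infty)=I_m$ (Assumption III.2 and Remark III.3 there). Assumption II.2 is then automatic.

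## III. Stability of NRF Implementations

### A. Row and Block-Row Realizations

Split $u$ into blocks $u_1,\dots,u_q$, and let $\mathbf H_1,\dots,\mathbf H_q$ be the matching block-rows of $\begin{bmatrix}\mathbf\Phi&\mathbf\Gamma\end{bmatrix}$. We treat the plant as one more subsystem, $\mathbf H_0:=\mathbf G$. Each $\mathbf H_i$ is given its own realization

$$\sigma x_i=A_ix_i+B_ia_i,\qquad b_i=C_ix_i+D_ia_i,\qquad i=0,\dots,q.\tag{4}$$

When the exogenous signals vanish, (3) connects these subsystems by

$$a_0=u,\quad b_0=y,\qquad\text{and}\qquad a_i=\begin{bmatrix}u\\-y\end{bmatrix},\quad b_i=u_i\quad(i\ge1).\tag{5}$$

The loop is *well-posed* if the output equations in (4), together with (5), determine $u$ and $y$ uniquely from the joint state $x=(x_0,\dots,x_q)$. In that case $\sigma x=A_{CL}x$ for a real matrix $A_{CL}$. The loop is *asymptotically stable* if all eigenvalues of $A_{CL}$ lie in $\mathbb S$.

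**Theorem III.1.** *Let $\mathbf G$ be proper, and let $(\mathbf\Phi,\mathbf\Gamma)$ be obtained via (2) from a DCF of $\mathbf G$ that satisfies Assumption II.2. If each realization in (4) is stabilizable and detectable, then the loop (4)–(5) is well-posed and asymptotically stable.*

*Proof.* Given in the Appendix. ∎

By Remark II.4, the case $q=m$ contains Theorem III.6 of [1].

**Remark III.2.** The proof follows a free motion of the loop and gives each hypothesis one task. Stabilizability shows that, once denominators are cleared, each subsystem obeys its input-output equation up to a stable error. The Bézout identity recovers $u$ and $y$ from these errors. Detectability recovers the states from $u$ and $y$. The structure of (2) matters because $\mathbf\Delta$ is diagonal, so that clearing denominators does not mix different sub-controllers.

### B. Response to Disturbances

**Corollary III.3.** *Under the hypotheses of Theorem III.1:*

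**(a)** *all closed-loop TFMs in (3), from $r,w,\zeta,\delta_u$ to $y,u,z,v$, are stable;*

**(b)** *if the exogenous signals are bounded, and bounded disturbances are added to the state and output equations in (4), then all states and loop signals are bounded, for every initial state.*

*Proof.* Given in the Appendix. ∎

Point (a) concerns TFMs only, and every proper TFM has a stabilizable and detectable realization, for instance a minimal one. Hence (a) holds for every pair from Definition II.3.

## IV. Numerical Example

We illustrate that Theorem III.1 does not follow from the input-output stability of (3) alone. In continuous time, put $d:=\lambda^2+\lambda+1$ and

$$\mathbf G=\begin{bmatrix}\frac1{\lambda+1}&0\end{bmatrix},\qquad \mathbf K=\frac1\lambda\begin{bmatrix}1\\1\end{bmatrix}.$$

Then $\mathbf K=\mathbf Y^{-1}\mathbf X$ for the DCF with $\mathbf M=I_2$, $\widetilde{\mathbf M}=1$, $\mathbf N=\widetilde{\mathbf N}=\mathbf G$ and

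$$\mathbf X=\widetilde{\mathbf X}=\frac{\lambda+1}{d}\begin{bmatrix}1\\1\end{bmatrix},\qquad \mathbf Y=\frac1d\begin{bmatrix}\lambda(\lambda+1)&0\\-1&d\end{bmatrix},\qquad \widetilde{\mathbf Y}=\frac{\lambda(\lambda+1)}d.$$

So $\mathbf K$ stabilizes $\mathbf G$. We use minimal realizations for the plant and for every row.

First take $\mathbf\Phi=O$ and $\mathbf\Gamma=\mathbf K$ in place of (2). All closed-loop TFMs in (3) are stable. However, the two rows are integrators driven by the same signal, so $u_1-u_2$ never changes. The characteristic polynomial of $A_{CL}$ is $\lambda d$, and the loop is not asymptotically stable.

For the same controller, (2) gives

$$u_1=\frac1\lambda z,\qquad u_2=\frac1d\,u_1+\frac{\lambda+1}d\,z.$$

The plant and the first row form a loop with characteristic polynomial $d$. The second row also has characteristic polynomial $d$, and its output does not affect that loop. Hence $\det(\lambda I-A_{CL})=d^2$, whose roots lie in $\mathbb S$.

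## V. Conclusion

For proper NRF pairs built from a DCF, and for stabilizable and detectable subsystem realizations, closed-loop stability can be proved without examining the assembled controller. One state feedback and one output injection per subsystem suffice, and the Bézout identity accounts for the whole interconnection.

## Appendix

**Proof of Theorem III.1.** By (2) and $\widetilde{\mathbf M}\mathbf G=\widetilde{\mathbf N}$,

$$
\begin{bmatrix}\mathbf\Delta&O\\O&\widetilde{\mathbf M}\end{bmatrix}
\begin{bmatrix}I_m-\mathbf\Phi&\mathbf\Gamma\\-\mathbf G&I_p\end{bmatrix}
=\begin{bmatrix}\mathbf Y&\mathbf X\\-\widetilde{\mathbf N}&\widetilde{\mathbf M}\end{bmatrix}.\tag{6}
$$

At $\lambda=\infty$, the right-hand side is invertible by (1), and hence so is the second factor on the left. Its value there is the coefficient matrix of $(u,y)$ in the equations $b_i-D_ia_i=C_ix_i$. The loop is therefore well-posed.

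Fix any initial state $\xi=(\xi_0,\dots,\xi_q)$. Replace each signal of the resulting free motion by its Laplace transform or, in discrete time, by its $\mathcal Z$-transform divided by $\lambda$. We obtain rational vectors that satisfy $x=(\lambda I-A_{CL})^{-1}\xi$, the relations (5), and

$$(\lambda I-A_i)x_i=B_ia_i+\xi_i,\qquad b_i=C_ix_i+D_ia_i.\tag{7}$$

Choose $F_i$ and $L_i$ for each subsystem as in Section II-B. We show in three steps that $x$ is stable.

**(I)** *The errors are stable.* The vector $s_i:=(\lambda I-A_i-B_iF_i)^{-1}\xi_i$ is stable. Substituting $\xi_i=(\lambda I-A_i)s_i-B_iF_is_i$ into (7) gives $x_i=s_i+(\lambda I-A_i)^{-1}B_i(a_i-F_is_i)$, and therefore

$$b_i-\mathbf H_ia_i=(C_i+D_iF_i-\mathbf H_iF_i)\,s_i.\tag{8}$$

Let $\mathbf W_0:=\widetilde{\mathbf M}$, and let $\mathbf W_1,\dots,\mathbf W_q$ be the diagonal blocks of $\mathbf\Delta$. Each $\mathbf W_i$ is stable. So is each $\mathbf W_i\mathbf H_i$, which equals $\widetilde{\mathbf N}$ for $i=0$ and a block-row of $\begin{bmatrix}\mathbf\Delta-\mathbf Y&\mathbf X\end{bmatrix}$ for $i\ge1$. By (8), every error $\varepsilon_i:=\mathbf W_i(b_i-\mathbf H_ia_i)$ is stable.

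**(II)** *The loop signals are stable.* Stack $\varepsilon_1,\dots,\varepsilon_q$ into $\varepsilon$. By (5) and (6), we have $\varepsilon=\mathbf Yu+\mathbf Xy$ and $\varepsilon_0=-\widetilde{\mathbf N}u+\widetilde{\mathbf M}y$. The two square matrices in (1) are inverse to each other, so

$$\begin{bmatrix}u\\y\end{bmatrix}=\begin{bmatrix}\mathbf M&-\widetilde{\mathbf X}\\ \mathbf N&\widetilde{\mathbf Y}\end{bmatrix}\begin{bmatrix}\varepsilon\\ \varepsilon_0\end{bmatrix}$$

is stable. By (5), all $a_i$ and $b_i$ are stable.

**(III)** *The states are stable.* Subtracting $L_iC_ix_i=L_i(b_i-D_ia_i)$ from the first equation in (7) gives

$$x_i=(\lambda I-A_i-L_iC_i)^{-1}\big(\xi_i+B_ia_i-L_i(b_i-D_ia_i)\big),$$

which is stable.

Since $\xi$ was arbitrary, $(\lambda I-A_{CL})^{-1}$ is stable. If $A_{CL}\eta=\mu\eta$ with $\eta\ne0$, then $(\lambda I-A_{CL})^{-1}\eta=\eta/(\lambda-\mu)$ has a pole at $\mu$. Hence $\mu\in\mathbb S$. ∎

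**Proof of Corollary III.3.** Collect all exogenous signals and disturbances in a vector $f$. They do not alter the coefficient matrix of $(u,y)$ in the output equations. By well-posedness, $\sigma x=A_{CL}x+B_{CL}f$ for a constant matrix $B_{CL}$, and every loop signal is a constant linear function of $(x,f)$. As $(\lambda I-A_{CL})^{-1}$ is stable, (a) follows. As the transition matrix of $A_{CL}$ decays exponentially, (b) follows from the variation-of-constants formula. ∎

## References

[1] Ş. Sabău, A. Sperilă, C. Oară and A. Jadbabaie, "Network realization functions for optimal distributed control," arXiv:2112.09093.

[2] A. Sperilă, C. Oară, B. D. Ciubotaru and Ş. Sabău, "Distributed control of descriptor networks: A convex procedure for augmented sparsity," arXiv:2109.05954.

[3] Ş. Sabău, A. Sperilă, C. Oară and A. Jadbabaie, "Sparse representations of dynamical networks: A coprime factorization approach," arXiv:2206.09945.

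[4] A. Sperilă, A. Iovine, S. Olaru and P. Panciatici, "Network-realised model predictive control, Part I: NRF-enabled closed-loop decomposition," arXiv:2502.13042.

[5] L. Lessard, M. Kristalny and A. Rantzer, "On structured realizability and stabilizability of linear systems," arXiv:1212.1839.

[6] K. Zhou, J. C. Doyle and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.

[7] M. Vidyasagar, *Control System Synthesis: A Factorization Approach*. MIT Press, 1985.

[8] C. N. Nett, C. A. Jacobson and M. J. Balas, "A connection between state-space and doubly coprime fractional representations," *IEEE Trans. Autom. Control*, vol. 29, no. 9, 1984.

[9] C. A. Jacobson and C. N. Nett, "Linear state-space systems in infinite-dimensional space: The role and characterization of joint stabilizability/detectability," *IEEE Trans. Autom. Control*, vol. 33, no. 6, 1988.

[10] M. J. Chen and C. A. Desoer, "Algebraic theory for robust stability of interconnected systems: Necessary and sufficient conditions," Memorandum UCB/ERL M81/89, University of California, Berkeley, 1981.
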